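# Rank Elicitation in the Mallows Model: A Short Proof by Exchanging Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantees of Busa-Fekete, Hüllermeier and Szörényi (2014) for learning a Mallows model with spread $0<\phi<1$ from independent pairwise comparisons. It covers their three algorithms, for the top item, the center ranking and the distribution itself, with the original high-probability bounds on sample complexity. The combinatorial part rests on one observation: once all other items are placed, two neighbors in the center ranking are ordered by a coin with odds $1:\phi$. The proof needs no general formula for the pairwise marginals, no inequality for exchanging distant items, and no product formula for the normalization factor.

## 1. Introduction

People often find it easier to compare two options than to rank many, so it is natural to ask how many comparisons reveal the preferences of a population. Busa-Fekete et al. (2014), henceforth BHS, studied this question for preferences that follow a Mallows model. Their Theorems 4, 5 and 7 bound the cost of finding the most preferred item, finding the most probable ranking, and estimating the distribution in Kullback-Leibler divergence.

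Their analysis starts from Mallows' closed formula for the pairwise marginals and uses convexity to separate these from $1/2$. Three further arguments are placed in a supplement: an inequality for exchanging two items, a bound on the divergence, and an analysis of the last stopping rule.

This paper reproves all three theorems, under the same numbers. One conditioning argument with two outcomes replaces the marginal formula, the convexity argument and the exchange inequality. The divergence and the stopping rule then take one displayed line each. The only outside results used are Hoeffding's inequality and the worst-case cost of merge sort.

Section 2 discusses earlier proofs. Sections 3 to 5 fix the notation, the problem and the model. Section 6 contains the algorithms and all proofs, and Section 7 concludes.

## 2. Related work

The algorithms and the three theorems are due to BHS. We retain their treatment of sampling error, a union bound over confidence intervals in the style of Even-Dar et al. (2002). Later work on noisy selection and ranking, such as Falahatgar et al. (2017) and Ren et al. (2019), analyzes other algorithms under hypotheses on the pairwise probabilities. For the Mallows model, those hypotheses still have to be verified.

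We know of two earlier routes to the separation of the marginals from $1/2$. The first computes them exactly (Mallows, 1957; see also Liu & Moitra, 2021, Section 3.4) and then estimates the resulting expression. The second and shorter route is that of Caragiannis et al. (2016). They show that exchanging any correctly ordered pair increases the Kendall distance, which requires accounting for the items between the two, and then sum over rankings. This property of distances also appears in Critchlow et al. (1991) and Kleinberg et al. (2026). Our proof dispenses with that lemma. It exchanges only neighbors in the center ranking, for which third items contribute nothing.

The exchange of neighbors is itself classical. Proposition 1 below is the reversibility relation of the biased card shuffle (see Benjamini et al., 2005), and Liu et al. (2022, Appendix C) use such exchanges to compare expected ranks. The point made here is that this relation alone gives the sharp margin for *all* pairs and identifies the top item. We have not seen this derivation elsewhere.

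Comparing two Mallows models ranking by ranking, as in Section 6.3, is also a known device. Awasthi et al. (2014, Lemma 2.6) use it for total variation distance. Busa-Fekete et al. (2019) obtain sharp divergence bounds through exponential families, but their learner sees complete rankings. We have not had access to the supplement of BHS, so we claim no priority over it for the elementary estimates in Section 6.3.

## 3. Notation

The items are the elements of $[M]=\{1,\dots,M\}$, where $M\ge2$, and $N=M(M-1)/2$ is the number of pairs. A ranking is a permutation $r$ that assigns rank $r_i$ to item $i$. Item $i$ *beats* item $j$ if $r_i<r_j$. For a distribution $\mathbb P$ on rankings, put

$$p_{i,j}=\mathbb P(r_i<r_j)=1-p_{j,i}\qquad(i\ne j).$$

Logarithms without a subscript are natural, and the constants in $O(\cdot)$ are absolute.

## 4. Preference-based rank elicitation

In each round the learner names two items. It is told which of them beats the other in a new, independent draw from $\mathbb P$. There are three tasks.

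- **MPI:** return the item $i$ that maximizes $\mathbb P(r_i=1)$.
- **MPR:** return the ranking $r$ that maximizes $\mathbb P(r)$.
- **KLD:** return $\widehat{\mathbb P}$ with $\mathrm{KL}(\mathbb P,\widehat{\mathbb P})=\sum_r\mathbb P(r)\log\big(\mathbb P(r)/\widehat{\mathbb P}(r)\big)<\epsilon$.

As in BHS, the answer must be correct, and the bound on the number of comparisons must hold, with probability at least $1-\delta$.

## 5. Mallows φ-model

Let $d(r,\tilde r)\in\{0,\dots,N\}$ count the *discordant* pairs, meaning those that $r$ and $\tilde r$ order differently. The Mallows model with center $\tilde r$ and spread $\phi$ is

$$\mathbb P(r\mid\phi,\tilde r)=\frac{\phi^{d(r,\tilde r)}}{Z(\phi)},\qquad Z(\phi)=\sum_r\phi^{d(r,\tilde r)}.$$

This defines a distribution for every $\phi>0$. Renaming the items preserves $d$, so $Z$ does not depend on $\tilde r$. By its definition, $Z$ is a polynomial of degree $N$ with nonnegative coefficients.

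Throughout, the true spread satisfies $0<\phi<1$, so $\tilde r$ is the unique most probable ranking. (At $\phi=1$ the bounds of BHS are infinite.) We write

$$\rho=\frac{1-\phi}{1+\phi},\qquad p=\frac1{1+\phi}=\frac12+\frac\rho2 .$$

## 6. Algorithms

All three algorithms are built from *duels*. A duel of $i$ against $j$ at level $\eta\in(0,1)$ reads, one at a time, a fresh infinite sequence of comparisons of these items. With $\hat p_n$ the fraction of the first $n$ comparisons won by $i$, it maintains

$$I_n=[\hat p_n-c_n,\ \hat p_n+c_n],\qquad c_n=\sqrt{\frac1{2n}\log\frac{4n^2}{\eta}} .$$

The duel is *valid* if $p_{i,j}\in I_n$ for all $n\ge1$. The procedure $\mathrm{Compare}(i,j,\eta)$ runs a duel until $1/2\notin I_n$. It returns $i$ if $I_n$ lies above $1/2$, and $j$ otherwise.

### 6.1. The most preferred item (MPI)

In the next two statements, each item is named by its rank in the center, so that $\tilde r_i=i$.

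**Proposition 1.** *Let $1\le k<M$, and condition on the ranks of all items other than $k$ and $k+1$. Then $k$ takes the better of the two free ranks with probability $p$, and $k+1$ takes it with probability $1-p=\phi p$.*

*Proof.* In the center, any third item precedes both $k$ and $k+1$ or follows both. The number of discordant pairs it forms with them is therefore unchanged when they trade ranks. Only the pair $\{k,k+1\}$ makes a difference to $d$, so the two possible rankings have probabilities in the ratio $1:\phi$. ∎

**Corollary 2.**

1. *If $i<j$, then $p_{i,j}\ge p$, with equality for $j=i+1$.*
2. *Item $1$ is the unique most preferred item.*

*Proof.* Averaging Proposition 1 gives $p_{i,i+1}=p$. Now let $i<k<M$ and condition as in the proposition. Item $i$ beats both or neither of $k$ and $k+1$, unless $r_i$ lies between the free ranks. In that case it beats $k+1$ with probability $p$, and $k$ with probability $\phi p$. Hence $p_{i,k+1}\ge p_{i,k}$, and so

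$$p=p_{i,i+1}\le p_{i,i+2}\le\dots\le p_{i,M}.$$

Likewise, for any $k<M$, neither $k$ nor $k+1$ comes first unless rank $1$ is free. In that case their chances are $p$ and $\phi p$. Hence $\mathbb P(r_{k+1}=1)=\phi\,\mathbb P(r_k=1)$, which gives the second claim. ∎

This completes the combinatorics. The sampling estimates for all three algorithms are collected in one lemma.

**Lemma 3.** *A duel at level $\eta$ has the following properties.*

1. *Given everything that happened before it started, it is valid with probability at least $1-\eta$.*
2. *For $0<\gamma\le1/4$, we have $c_n<\gamma$ whenever*
$$n\ge T(\gamma,\eta):=\left\lceil\frac1{\gamma^2}\log\frac{16}{\eta\gamma^4}\right\rceil=O\!\left(\frac1{\gamma^2}\log\frac1{\eta\gamma}\right).$$
3. *If its duel is valid, $\mathrm{Compare}(i,j,\eta)$ returns whichever of $i,j$ comes earlier in $\tilde r$, after at most $T(\rho/4,\eta)$ comparisons.*

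*Proof.* For the mean of $n$ independent Bernoulli variables with parameter $p_{i,j}$, the inequality of Hoeffding (1963) gives

$$\Pr\big(|\hat p_n-p_{i,j}|>c_n\big)\le2e^{-2nc_n^2}=\frac{\eta}{2n^2}.$$

These probabilities sum to less than $\eta$, which proves the first claim. The second follows from $\log x<x$:

$$2nc_n^2=2\log\frac{n\gamma^2}2+\log\frac{16}{\eta\gamma^4}<n\gamma^2+n\gamma^2 .$$

For the third, Corollary 2 places $p_{i,j}$ at distance at least $\rho/2$ from $1/2$, on the side that favors the earlier item. An interval that contains $p_{i,j}$ cannot lie entirely on the other side, and it excludes $1/2$ once $c_n<\rho/4$. ∎

> **Algorithm 1.** MallowsMPI$(\delta)$
>
> 1. Choose a random item $i$.
> 2. For each other item $j$, in random order, set $i\leftarrow\mathrm{Compare}(i,j,\delta/M)$.
> 3. Return $i$.

**Theorem 4.** *For every Mallows model with $0<\phi<1$ and every $0<\delta<1$, the following holds with probability at least $1-\delta$. MallowsMPI$(\delta)$ returns the most preferred item, and its number of comparisons is*

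$$O\!\left(\frac M{\rho^2}\log\frac M{\delta\rho}\right).$$

*Proof.* By Lemma 3 and a union bound, all $M-1$ duels are valid with probability at least $1-\delta$. Each then keeps the item that is earlier in $\tilde r$ and costs at most $T(\rho/4,\delta/M)$ comparisons. The survivor is the first item of $\tilde r$, which is the most preferred item by Corollary 2. ∎

### 6.2. The most probable ranking (MPR)

Top-down merge sort splits a list into halves, sorts them recursively and merges the results. A merge of $m$ items asks at most $m-1$ order queries, whatever the answers. The resulting worst-case total for $M$ items is at most

$$C_M=\lceil M\log_2M-0.91392\,M+1\rceil$$

(Flajolet & Golin, 1994, Theorem 1).

> **Algorithm 2.** MallowsMPR$(\delta)$
>
> 1. Run merge sort on $[M]$, answering each query about $i$ and $j$ by $\mathrm{Compare}(i,j,\delta/C_M)$.
> 2. Return the resulting ranking.

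**Theorem 5.** *For every Mallows model with $0<\phi<1$ and every $0<\delta<1$, the following holds with probability at least $1-\delta$. MallowsMPR$(\delta)$ returns the most probable ranking $\tilde r$, and its number of comparisons is*

$$O\!\left(\frac{M\log_2M}{\rho^2}\log\frac{M\log_2M}{\delta\rho}\right).$$

*Proof.* There are at most $C_M$ duels, and given the past, each is invalid with probability at most $\delta/C_M$. So all are valid with probability at least $1-\delta$. By Lemma 3, every query is then answered according to $\tilde r$, and the sort returns $\tilde r$ after at most $C_M\,T(\rho/4,\delta/C_M)$ comparisons. ∎

**Remark 6.** The same proof applies to any comparison sort, with $C_M$ replaced by a bound on its number of queries. For quicksort it gives the bound $O\big(\frac{M^2}{\rho^2}\log\frac{M^2}{\delta\rho}\big)$, also stated by BHS.

### 6.3. Kullback-Leibler divergence (KLD)

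Since $\phi=1/p-1$, a duel between neighbors in the center yields a confidence interval for the spread.

> **Algorithm 3.** MallowsKLD$(\delta,\epsilon)$
>
> 1. Set $\hat r\leftarrow$ MallowsMPR$(\delta/2)$.
> 2. Choose a random pair $i,j$ with $\hat r_j=\hat r_i+1$, and start a duel of $i$ against $j$ at level $\delta/2$.
> 3. Whenever $I_n=[a,b]\subset(0,1)$, compute $\phi_L=1/b-1$, $\phi_U=1/a-1$ and
> $$S=N\log\frac{\phi_U}{\phi_L}+\log\frac{Z(\phi_U)}{Z(\phi_L)}.$$
> 4. As soon as $S<\epsilon$, return $\hat r$ and any $\hat\phi\in[\phi_L,\phi_U]$.

This is Algorithm 5 of BHS with its conventions made explicit. The last duel uses fresh samples. The pair is oriented so that $i$ precedes $j$, as $p_{i,j}=p$ requires (the printed pseudo-code transposes the indices). The test is applied only when $\phi_L$ and $\phi_U$ are positive and finite.

**Theorem 7.** *For every Mallows model with $0<\phi<1$, every $\epsilon>0$ and every $0<\delta<1$, the following holds with probability at least $1-\delta$. The output of MallowsKLD$(\delta,\epsilon)$ satisfies $\mathrm{KL}\big(\mathbb P(\cdot\mid\phi,\tilde r),\mathbb P(\cdot\mid\hat\phi,\hat r)\big)<\epsilon$, and its number of comparisons is*

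$$O\!\left(\frac{M\log_2M}{\rho^2}\log\frac{M\log_2M}{\delta\rho}+\frac1{D(\epsilon)^2}\log\frac1{\delta D(\epsilon)}\right),$$

*where*

$$D(\epsilon)=\frac{\phi}{6(\phi+1)^2}\left(1-\frac2{\exp\big(\frac{\epsilon}{M(M-1)}\big)+1}\right).$$

*Proof.* By Theorem 5 and Lemma 3, with probability at least $1-\delta$, the first step returns $\tilde r$ within the first term of the bound and the last duel is valid. Assume this. By Corollary 2, every $I_n$ of the last duel then contains $p$.

*Accuracy.* At termination, both $\phi$ and $\hat\phi$ lie in $[\phi_L,\phi_U]$. Since $0\le d\le N$ and $Z$ is increasing, every ranking $r$ satisfies

$$\log\frac{\mathbb P(r\mid\phi,\tilde r)}{\mathbb P(r\mid\hat\phi,\tilde r)}=d(r,\tilde r)\log\frac\phi{\hat\phi}+\log\frac{Z(\hat\phi)}{Z(\phi)}\le S<\epsilon. \tag{1}$$

The divergence is an average of the left-hand side, so it is less than $\epsilon$.

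*Termination.* Put $v=p(1-p)=\phi/(1+\phi)^2$, so that

$$D:=D(\epsilon)=\frac v6\tanh\frac{\epsilon}{4N}\le\frac v6\min\Big\{1,\frac\epsilon{4N}\Big\}.$$

Suppose the duel reaches step $n=T(D,\delta/2)$. Then $I_n=[a,b]$ contains $p$ and has length less than $2D\le v/3$. It lies in $(0,1)$ because $v\le\min\{p,1-p\}$. The function $x(1-x)$ is 1-Lipschitz on $[0,1]$, so it is at least $2v/3$ on $I_n$. Comparing the polynomials term by term gives $Z(\phi_U)\le(\phi_U/\phi_L)^NZ(\phi_L)$. Therefore

$$S\le2N\log\frac{\phi_U}{\phi_L}=2N\int_a^b\frac{dx}{x(1-x)}\le 2N\cdot\frac{2D}{2v/3}\le\frac\epsilon4 .$$

The duel thus stops within $T(D,\delta/2)$ comparisons, which gives the second term of the bound. ∎

**Remark 8.** The intermediate divergence bound in equations (4) and (5) of BHS is $N\log(\phi/\hat\phi)+\log\big(Z(\hat\phi)/Z(\phi)\big)$. This quantity is negative when $\hat\phi>\phi$, so it cannot be used in that case. Inequality (1) covers both cases at once and shows that their stopping rule is sound.

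## 7. Conclusion and future work

The three guarantees of BHS follow from two features of the Mallows model that are visible in its definition. Neighbors in the center are ordered with conditional odds $1:\phi$, and each ranking has a weight that is a monomial in $\phi$ of degree at most $N$.

Since the algorithms are unchanged, the factor $1/D(\epsilon)^2$ in Theorem 7 still grows like $M^4$ for fixed $\phi$ and $\epsilon$. It arises from bounding $d$ by its largest value $N$. A natural next step is a stopping rule based on the variance of $d$, the quantity that Busa-Fekete et al. (2019) use for complete rankings.
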